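\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exceptional states of contractive restless bandits:\\
removability of the index singularity and a cycle formula for marginal work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Whittle index of a threshold-indexable restless bandit is a ratio of marginal reward to marginal work. Under the long-run average criterion the denominator can vanish. Ni\~no-Mora's recent framework admits such exceptional states by assuming that the ratio extends continuously to them. This paper asks what makes a state exceptional, how fast the marginal work can vanish there, and whether the singularity can always be removed. We consider projects on a compact interval with Lipschitz rewards and transition kernels that contract the Wasserstein distance. For every such project the marginal work divides the marginal reward, as a power series in the discount factor $\beta$, and the quotient is holomorphic beyond $\beta=1$. The index thus converges at rate $O(1-\beta)$, uniformly in the state, and its limit is H\"older continuous of every order below one. When the state is driven by random contractions, the marginal work equals $1-\beta$ times a zeta function that counts cycles of the threshold policy. It is therefore at least $1-\beta$. The exceptional states then have Hausdorff dimension zero, and every order of vanishing in $(0,1]$ occurs. Stochastically monotone kernels obey the same lower bound up to a constant. Finally, optimality of threshold policies under discounting passes to the average criterion with no hypothesis on limiting metrics.
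\end{abstract}

\section{Introduction}

\subsection{Whittle indices as marginal productivity ratios}

In a restless bandit problem, several projects compete for a resource, and each evolves whether or not it is served. Whittle \cite{whittle} proposed to rank them by an index, namely the price of activation at which the two actions are equally good in the current state.

When the state is a real number, the main general tool for obtaining this index is Ni\~no-Mora's method of partial conservation laws (PCLs) \cite{nm20}. Start the project at $z$, and compare activating it once with resting it once, the threshold policy with threshold $z$ being followed afterwards. Let $f_\beta(z)$ and $g_\beta(z)$ be the differences in discounted reward and in discounted number of activations. The ratio $f_\beta(z)/g_\beta(z)$ is the \emph{marginal productivity} (MP) index, and under the PCL conditions it is the Whittle index. Dance and Silander \cite{ds} used this method to prove discounted indexability of the scalar Kalman-filter bandit.

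\subsection{Exceptional states}

In \cite{nm26}, Ni\~no-Mora extends the method to the long-run average criterion by letting $\beta\uparrow1$. He observes that the marginal work $g_\beta(z)$ may tend to zero, and calls such states \emph{exceptional}. The Kalman-filter bandit has uncountably many, with $g_\beta(z)=1-\beta$ at each.

His transfer theorem assumes that the marginal reward vanishes at these states too, and that the MP indices converge locally uniformly to a continuous function. It also assumes that bias metrics and certain Stieltjes integrals converge \cite[Assumption~4.4]{nm26}. Conditions of this kind have been verified model by model, from closed forms \cite{nm26,nmp}. For the Kalman filter they are left in \cite{nm26} as conjectures.

This paper studies the exceptional states themselves. What feature of the dynamics produces them? Is there a reason for the value $1-\beta$, or can the marginal work vanish faster? Does the cancellation in the ratio depend on the reward?

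\subsection{A division-free route to the index}

We suppose that both transition kernels contract the Wasserstein distance by a factor $\alpha<1$. No order structure, irreducibility or indexability is assumed.

The transition operator of a threshold policy creates a jump at the threshold. Subtracting that jump is a rank-one change, and the resulting \emph{spliced operator} contracts Lipschitz constants. Comparing the two operators gives
\[
f_\beta(z)=m_\beta(z)\,g_\beta(z),
\]
where $m_\beta(z)$ is a power series that converges for $|\beta|<1/\alpha$ (Theorem~\ref{t:remove}). The cancellation therefore occurs for every Lipschitz reward, and the average index is obtained by setting $\beta=1$.

The same identity shows that $g_\beta(z)$ has no zero in the complex unit disc. From this we derive a modulus of continuity for the index that is uniform in $\beta\le1$ (Theorem~\ref{t:holder}). The series also yields a transfer theorem whose only further hypothesis is that threshold policies be optimal along a sequence $\beta\uparrow1$ (Theorem~\ref{t:transfer}).

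\subsection{Marginal work and cycles}

If the state is driven by independent random contractions, then
\[
g_\beta(z)=(1-\beta)\exp\sum_{n\ge1}\frac{\beta^n}{n}\,\E N_n(z),
\]
where $N_n(z)$ counts the states that the threshold policy returns to themselves in $n$ steps (Theorem~\ref{t:cycle}). The value $1-\beta$ found in the Kalman model is thus the smallest possible in this class. In a deterministic project, a state is exceptional exactly when its threshold policy has no periodic orbit.

We also prove that $g_\beta(z)\ge c_\alpha(1-\beta)$ for stochastically monotone kernels (Theorem~\ref{t:monotone}). For random contractions, we show that the exceptional set has Hausdorff dimension zero (Theorem~\ref{t:dim}) and that fractional orders of vanishing occur (Proposition~\ref{p:frac}).

\subsection{Related work and paper organization}

Several ideas come from one-dimensional dynamics. For deterministic increasing branches, $g_\beta(z)$ turns out to be the kneading determinant of the threshold map, and the cycle formula is then a case of the identity of Milnor and Thurston \cite{mt}. Baladi and Ruelle \cite{br} extended that identity to weighted sums of composition operators. Kneading determinants are treated through finite-rank perturbations in \cite{asr,rugh}. Our proof follows that viewpoint, but needs neither monotone branches nor bounded variation. The exponential form recalls Spitzer's formula for random walks \cite{spitzer}.

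Two-branch deterministic contractions were studied by Gambaudo and Tresser \cite{gt}. Typical deterministic piecewise contractions are asymptotically periodic \cite{npr}, and Gaiv\~ao \cite{gaivao} obtained exceptional sets of dimension zero in the affine case. Theorem~\ref{t:dim} adapts the itinerary counting of that literature to random dynamics.

In finite-state bandits, the spliced operator appears as the linearized mean-field dynamics of the index policy \cite{ww,ggy}. Lipschitz estimates for value functions are standard \cite{hinderer}. To our knowledge, these tools have not been used before to continue the index through $\beta=1$, to bound the marginal work from below, or to quantify the continuity of the index.

Section~\ref{s:model} sets up the model. Section~\ref{s:remove} removes the singularity, and Section~\ref{s:work} analyzes the marginal work. Section~\ref{s:transfer} proves the transfer theorem. Section~\ref{s:examples} gives applications and examples on sharpness.

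\section{Contractive projects and the spliced operator}\label{s:model}

\subsection{Project model and marginal metrics}

The state space is $\X=[\ell,u]$, of length $d=u-\ell\in(0,\infty)$. In state $x$, action $a\in\{0,1\}$ earns $r(x,a)$, uses $a$ units of work, and draws the next state from a Borel kernel $\kappa_x^a$. For a measure $\nu$ and a bounded Borel function $h$, write $\nu h=\int h\,d\nu$. Put
\[
K^ah(x)=\kappa^a_xh,\qquad
\sigma_x=\kappa_x^1-\kappa_x^0,\qquad
\Delta r(x)=r(x,1)-r(x,0).
\]
The operator $h\mapsto(\nu h)\psi$ is denoted by $\psi\otimes\nu$. For real $h$, let $\Lip h$ be its Lipschitz constant and $\osc h=\sup h-\inf h$. Then
\begin{equation}\label{e:sigma}
|\sigma_xh|\le\osc h\le d\,\Lip h .
\end{equation}
The following assumption is in force unless stated otherwise.

\begin{assumption}[Contractive project]\label{a:c}
There are $\alpha\in(0,1)$ and $L<\infty$ such that, for $a=0,1$ and all Lipschitz $h$,
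\[
\Lip(K^ah)\le\alpha\Lip h,\qquad \Lip r(\cdot,a)\le L .
\]
\end{assumption}

By Kantorovich duality, the first inequality says that $\kappa^a_x$ and $\kappa^a_y$ are within Wasserstein distance $\alpha|x-y|$. Two subclasses will be used in Section~\ref{s:work}.

\begin{definition}
The project is \emph{monotone} if $K^0$ and $K^1$ preserve nondecreasing functions. It is \emph{pathwise contractive} if $\kappa_x^a$ is the law of $\phi_a(x,\xi)$, where $\xi$ is a random element, $\phi_a$ is jointly measurable, and every $\phi_a(\cdot,\xi)$ is an $\alpha$-Lipschitz map of $\X$ into itself.
\end{definition}

For $z\in\X$, the \emph{$z$-policy} takes action $a_z(x)=1_{\{x>z\}}$. Its reward is $r_z(x)=r(x,a_z(x))$ and its transition operator is $K_zh=(1-a_z)K^0h+a_zK^1h$. For complex $|\beta|<1$, let $R_{\beta,z}=\sum_{n\ge0}\beta^nK_z^n$. The marginal reward and marginal work at the threshold are
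\begin{equation}\label{e:fg}
f_\beta(z)=\Delta r(z)+\beta\sigma_zR_{\beta,z}r_z,\qquad
g_\beta(z)=1+\beta\sigma_zR_{\beta,z}a_z .
\end{equation}
These are the metrics written $f_{\beta,z}(z)$ and $g_{\beta,z}(z)$ in \cite{nm26}. Both are holomorphic in the unit disc, and \eqref{e:sigma} gives
\begin{equation}\label{e:upper}
g_0(z)=1,\qquad |g_\beta(z)|\le\frac1{1-|\beta|}.
\end{equation}

\begin{definition}
A state $z$ is \emph{exceptional} if $g_\beta(z)\to0$ as $\beta\uparrow1$.
\end{definition}

\subsection{The spliced operator}

Define the \emph{spliced operator} and the \emph{spliced reward} by
\begin{align}
S_zh(x)&=K^0h(x\wedge z)+K^1h(x\vee z)-K^1h(z),\label{e:S}\\
s_z(x)&=r(x\wedge z,0)+r(x\vee z,1)-r(z,1).\notag
\end{align}
Thus $S_z$ fixes constants and has norm at most $3$ on bounded functions.

\begin{lemma}[Splicing]\label{l:splice}
We have $S_z=K_z-a_z\otimes\sigma_z$ and $s_z=r_z-\Delta r(z)a_z$. Moreover, $\Lip(S_zh)\le\alpha\Lip h$ and $\Lip s_z\le L$.
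\end{lemma}

\begin{proof}
The function $S_zh$ equals $K^0h$ on $[\ell,z]$ and $K^1h-\sigma_zh$ on $[z,u]$. This gives the first identity. It also gives the Lipschitz bound, since the two intervals share the point $z$. The argument for $s_z$ is the same.
\end{proof}

When $z$ and $\beta$ are fixed, we write $a,s,\sigma,K,S,R$ without subscripts.

\section{Removability of the index singularity}\label{s:remove}

\subsection{Factorization theorem}

The first lemma is the usual rank-one resolvent formula. It does not use Assumption~\ref{a:c}.

\begin{lemma}[Resolvent identities]\label{l:res}
For $|\beta|<1/3$, let $\widetilde R=\sum_{n\ge0}\beta^nS^n$ and $g=g_\beta(z)$. Then
\[
\sigma R=g\,\sigma\widetilde R,\qquad
Ra=g\,\widetilde Ra,\qquad
g\,(1-\beta\sigma\widetilde Ra)=1,\qquad
f_\beta(z)=g\,\bigl(\Delta r(z)+\beta\sigma\widetilde Rs\bigr).
\]
\end{lemma}

\begin{proof}
Since $K-S=a\otimes\sigma$, we have $R-\widetilde R=\beta R(a\otimes\sigma)\widetilde R=\beta\widetilde R(a\otimes\sigma)R$. Applying $\sigma$ to the first equality gives the first identity. Applying the second equality to $a$ gives the second. The third follows from $g\beta\sigma\widetilde Ra=\beta\sigma Ra=g-1$. Finally, $r_z=s+\Delta r(z)a$, so $f_\beta(z)=g\,\Delta r(z)+\beta\sigma Rs$, and the first identity gives the fourth.
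\end{proof}

Define
\begin{equation}\label{e:m}
m_\beta(z)=\Delta r(z)+\sum_{n\ge0}\beta^{n+1}\sigma_zS_z^ns_z .
\end{equation}

\begin{theorem}[Removability]\label{t:remove}
For every contractive project and every $z\in\X$, the following hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The series \eqref{e:m} is holomorphic in $|\beta|<1/\alpha$, and $f_\beta(z)=m_\beta(z)g_\beta(z)$ for $|\beta|<1$.
\item For complex $|\beta|<1$,
\begin{equation}\label{e:lower}
|g_\beta(z)|\ge\exp\Bigl(-\frac{6|\beta|}{1-|\beta|}\Bigr).
\end{equation}
In particular, for $0<\beta<1$ we have $g_\beta(z)>0$, and $m_\beta(z)$ is the MP index.
\item Whether or not $z$ is exceptional,
\[
\Bigl|\frac{f_\beta(z)}{g_\beta(z)}-m_1(z)\Bigr|\le\frac{Ld}{(1-\alpha)^2}\,(1-\beta),\qquad 0<\beta<1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{e:sigma} and Lemma~\ref{l:splice},
\begin{equation}\label{e:decay}
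|\sigma S^nh|\le d\,\alpha^n\Lip h .
\end{equation}
This gives convergence. The factorization holds near $0$ by Lemma~\ref{l:res}, and hence throughout the unit disc.

(b) In the same way, for every Lipschitz $h$,
\[
\sigma Rh=g_\beta(z)\sum_{n\ge0}\beta^n\sigma S^nh,\qquad|\beta|<1 .
\]
If $g_\beta(z)=0$, then the finite complex measure $\sigma R$ annihilates all Lipschitz functions, so it is zero. But then \eqref{e:fg} gives $g_\beta(z)=1$. Thus $g_\beta(z)$ has no zero in the disc, and it is positive on $[0,1)$.

To quantify this, fix $|\omega|=1$ and put $q(\beta)=g_{\omega\beta}(z)$. Use the coordinate $w=(1+\beta)/(1-\beta)$, for which $\operatorname{Re}w=(1-|\beta|^2)/|1-\beta|^2$. On the half-plane $\operatorname{Re}w>1/2$ we have $|1-\beta|^2<4(1-|\beta|)$. By \eqref{e:upper},
\[
U=\log4-\log\bigl(|1-\beta|^2|q(\beta)|\bigr)
\]
is positive and harmonic there. It equals $\log4$ at $w=1$. Harnack's inequality for this half-plane gives $U\le(2w-1)\log4$ for real $w\ge1$. Hence, for $0\le t<1$,
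\[
-\log|q(t)|\le2(w-1)\log4=\frac{4t\log4}{1-t}\le\frac{6t}{1-t}.
\]

(c) By \eqref{e:decay}, the difference is at most $Ld\sum_n(1-\beta^{n+1})\alpha^n\le Ld(1-\beta)\sum_n(n+1)\alpha^n$.
\end{proof}

\begin{remark}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The theorem gives a way to compute the index. Take the expected rewards and actions in periods $0,\dots,n$ after each initial action. Divide the two resulting polynomials as formal power series, and keep the terms of degree at most $n$. By \eqref{e:decay}, the error is at most $Ld\alpha^n/(1-\alpha)$, at all states and for all $\beta\in(0,1]$.
\item A general Lipschitz resource consumption $c(x,a)$ can be treated as a second reward. Its marginal metric has the same factor $g_\beta(z)$. The MP index is then the quotient of the series \eqref{e:m} for $r$ and for $c$, wherever the latter is nonzero.
\end{enumerate}
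\end{remark}

\subsection{Regularity in the state}

On bounded functions the powers of $S$ might grow exponentially. The absence of complex zeros of $g_\beta(z)$ prevents this.

\begin{lemma}[Subexponential growth]\label{l:growth}
For every real bounded Borel $h$ and $n\ge0$, we have $|\sigma_zS_z^nh|\le e^{6\sqrt n}\osc h$.
\end{lemma}

\begin{proof}
The case $n=0$ is \eqref{e:sigma}. By Lemma~\ref{l:res}, $\sigma S^nh$ is the $n$th Taylor coefficient of $\sigma Rh/g_\beta(z)$. On the circle $|\beta|=p/(1+p)$, this function is bounded by $(1+p)e^{6p}\osc h\le e^{7p}\osc h$, by \eqref{e:lower}. Cauchy's estimate gives $|\sigma S^nh|\le e^{7p+n/p}\osc h$. Take $p=\sqrt{n/7}$.
\end{proof}

Fix $\beta\in(0,1]$, and write $h\doteq h'$ when $h-h'$ is constant. The series
\[
H_z=\sum_{n\ge0}\beta^n\bigl(S_z^ns_z-(S_z^ns_z)(\ell)\bigr)
\]
converges uniformly, and
\begin{equation}\label{e:H}
H_z\doteq s_z+\beta S_zH_z,\qquad
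\Lip H_z\le\frac L{1-\alpha},\qquad
m_\beta(z)=\Delta r(z)+\beta\sigma_zH_z .
\end{equation}
By Lemma~\ref{l:splice}, $H_z$ is the only Lipschitz solution of the first relation, up to constants. Define
\begin{equation}\label{e:D}
D_\beta(x,z)=\Delta r(x)+\beta\sigma_xH_z-m_\beta(z).
\end{equation}
Then $D_\beta(z,z)=0$ and $\Lip D_\beta(\cdot,z)\le L'$, where $L'=2L/(1-\alpha)$. Like $m_\beta(z)$, the quantity $D_\beta(x,z)$ is a power series in $\beta$ that converges for $|\beta|<1/\alpha$.

\begin{theorem}[Modulus of continuity]\label{t:holder}
Let $z<y$ be states, $\delta=y-z$, and $N=\lceil\log(d/\delta)/\log(1/\alpha)\rceil$. For all $\beta\in(0,1]$,
\[
|m_\beta(y)-m_\beta(z)|\le\frac{6L}{(1-\alpha)^2}\;\delta\,e^{7\sqrt N}.
\]
Thus $m_\beta$ is H\"older continuous of every order below one, uniformly in $\beta\in(0,1]$. For each $\beta<1$ it is Lipschitz.
\end{theorem}

\begin{proof}
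Let $Q_a=r(\cdot,a)+\beta K^aH_z$, so that $Q_1-Q_0\doteq D_\beta(\cdot,z)$. As functions of $x$,
\[
H_z\doteq Q_0(x\wedge z)+Q_1(x\vee z),\qquad
s_y+\beta S_yH_z\doteq Q_0(x\wedge y)+Q_1(x\vee y).
\]
Up to a constant, the first expression minus the second is $\eta(x)=D_\beta\bigl((x\vee z)\wedge y,\,z\bigr)$. Combining this with \eqref{e:H} at $y$ gives
\[
H_z-H_y\doteq\eta+\beta S_y(H_z-H_y).
\]
Iterate, and apply $\sigma_y$. The remainder tends to zero by \eqref{e:decay}. Since $D_\beta(y,z)=m_\beta(y)-m_\beta(z)+\beta\sigma_y(H_z-H_y)$, we obtain
\[
m_\beta(y)-m_\beta(z)=D_\beta(y,z)-\sum_{n\ge0}\beta^{n+1}\sigma_yS_y^n\eta .
\]
Now $\Lip\eta\le L'$ and $\osc\eta\le L'\delta$. By Lemma~\ref{l:growth} and \eqref{e:decay},
\[
|m_\beta(y)-m_\beta(z)|\le L'\Bigl(\delta+\sum_{n\ge0}\beta^{n+1}\min\{\delta e^{6\sqrt n},\,d\alpha^n\}\Bigr).
\]
For $\beta<1$, the first entry of the minimum gives a Lipschitz bound. For the uniform bound, use the first entry when $n<N$ and the second when $n\ge N$. Since $d\alpha^N\le\delta$, the right side is at most $L'\delta\bigl(1+Ne^{6\sqrt N}+(1-\alpha)^{-1}\bigr)$. The claim follows from $N\le e^{\sqrt N}$.
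\end{proof}

The limit $m_1$ need not be Lipschitz; see Section~\ref{s:bench}.

\section{Marginal work at exceptional states}\label{s:work}

\subsection{Cycle formula}

For $n\ge1$, define
\[
\Lambda_n(z)=1+\sum_{k=0}^{n-1}\sigma_zK_z^{\,n-1-k}S_z^k\,a_z .
\]

\begin{lemma}[Exponential form]\label{l:exp}
For $|\beta|<1$, we have $g_\beta(z)=(1-\beta)\exp\sum_{n\ge1}\Lambda_n(z)\beta^n/n$.
\end{lemma}

\begin{proof}
Write $g=g_\beta(z)$. Since $\partial_\beta(\beta R)=R^2$, we have $\partial_\beta g=\sigma R^2a$. For small $\beta$, Lemma~\ref{l:res} gives
\[
\sum_{n\ge1}(\Lambda_n-1)\beta^{n-1}=\sigma R\widetilde Ra=\frac{\sigma R^2a}{g}=\frac{\partial_\beta g}{g}.
\]
The right side is holomorphic in the unit disc by Theorem~\ref{t:remove}(b), so the series converges there. Integrate from $0$.
\end{proof}

For a pathwise contractive project, let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$. One step of the $z$-policy is the random map $T_t(x)=\phi_{a_z(x)}(x,\xi_t)$. Let $N_n(z)$ be the number of fixed points of $T_n\circ\dots\circ T_1$. There is at most one for each sequence of actions, so $N_n(z)\le2^n$.

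\begin{theorem}[Cycle formula]\label{t:cycle}
For a pathwise contractive project, every $z\in\X$, and $|\beta|<1$,
\[
g_\beta(z)=(1-\beta)\exp\sum_{n\ge1}\frac{\beta^n}{n}\,\E N_n(z).
\]
Hence $g_\beta(z)\ge1-\beta$ for $0<\beta<1$, with equality if and only if $N_n(z)=0$ almost surely for all $n$. The state $z$ is exceptional if and only if $\sum_n\beta^n(1-\E N_n(z))/n\to+\infty$ as $\beta\uparrow1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:exp}, it suffices to show that $\Lambda_n=\E N_n$. Fix the noise. Let $\widehat K_t,\widehat S_t,\widehat\sigma_t$ be the analogues of $K,S,\sigma$ for the deterministic maps $\phi_0(\cdot,\xi_t)$ and $\phi_1(\cdot,\xi_t)$. Thus $\widehat K_th=h\circ T_t$ and $\widehat K_t-\widehat S_t=a\otimes\widehat\sigma_t$.

For an operator $A$ on bounded Borel functions, put
\[
\tr A=\sum_{x\in\X}(A1_{\{x\}})(x),
\]
provided that only finitely many terms are nonzero. This functional is linear. For $Ah=h\circ\psi$, it counts the fixed points of $\psi$. For $A=\psi\otimes\nu$ with $\nu$ finitely supported, it equals $\nu\psi$. In particular, $\tr(\widehat K_1\cdots\widehat K_n)=N_n$.

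By \eqref{e:S}, $\widehat S_t$ is a combination of three composition operators, with coefficients $1,1,-1$. The three maps are $\phi_0(x\wedge z,\xi_t)$, $\phi_1(x\vee z,\xi_t)$ and the constant $\phi_1(z,\xi_t)$. All are contractions of $\X$, so every composition of such maps has exactly one fixed point. Therefore
\[
\tr(\widehat S_1\cdots\widehat S_n)=(1+1-1)^n=1 .
\]
Taking traces in the telescoping identity
\begin{equation}\label{e:tele}
\widehat K_1\cdots\widehat K_n-\widehat S_1\cdots\widehat S_n
=\sum_{t=1}^n\widehat S_1\cdots\widehat S_{t-1}\,(a\otimes\widehat\sigma_t)\,\widehat K_{t+1}\cdots\widehat K_n
\end{equation}
gives
\[
N_n-1=\sum_{t=1}^n\widehat\sigma_t\widehat K_{t+1}\cdots\widehat K_n\widehat S_1\cdots\widehat S_{t-1}\,a .
\]
Each summand is bounded and measurable, and each $\xi_j$ enters exactly one of its factors. By independence, the $t$th summand has expectation $\sigma K^{n-t}S^{t-1}a$.
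\end{proof}

\begin{corollary}[Deterministic projects]\label{c:det}
Suppose that the dynamics are deterministic. Then the $z$-policy has at most two periodic orbits, and $g_\beta(z)$ equals
\[
1-\beta,\qquad\frac{1-\beta}{1-\beta^p},\qquad\text{or}\qquad\frac{1-\beta}{(1-\beta^p)(1-\beta^q)},
\]
according as it has none, one of period $p$, or two of periods $p$ and $q$. The state $z$ is exceptional exactly in the first case.
\end{corollary}

\begin{proof}
An orbit of period $p$ contributes $p$ to $N_n$ whenever $p$ divides $n$. It therefore contributes a factor $(1-\beta^p)^{-1}$ to $g_\beta(z)$. Three such factors would violate \eqref{e:upper} as $\beta\uparrow1$.
\end{proof}

The bound of two orbits is classical; compare \cite{gt}.

\subsection{Monotone projects}

Kernels may contract on average without being generated by contracting maps. This happens in belief-state models, where the probability of an observation depends on the state. For monotone projects, we replace the count of fixed points by a trace on a suitable grid.

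\begin{theorem}[First-order bound]\label{t:monotone}
There is $c_\alpha>0$, depending only on $\alpha$, such that every monotone contractive project satisfies
\[
g_\beta(z)\ge c_\alpha(1-\beta),\qquad z\in\X,\quad0<\beta<1 .
\]
\end{theorem}

\begin{proof}
Fix $z$ and $n\ge1$, and put $\psi_k=S^ka$ for $0\le k<n$. By \eqref{e:S}, each $\psi_k$ is nondecreasing. Lemma~\ref{l:splice} gives $\osc(Sh)\le\osc h+|\sigma h|$, so Lemma~\ref{l:growth} gives $\osc\psi_k\le ne^{6\sqrt n}$.

The measure $\mu=\sum_{j<n}(\kappa_z^0+\kappa_z^1)K^j$ has mass $2n$ and dominates $|\sigma K^j|$ for $j<n$. Let $M=\lceil\alpha^{-n/2}\rceil$. Using quantiles of $\mu$, choose a grid $\ell=x_0<\dots<x_p=u$ with $p\le M$ such that each open cell has $\mu$-mass at most $2n/M$. Let $\Pi$ denote linear interpolation on this grid. Since $\psi_k$ is monotone,
\begin{equation}\label{e:interp}
\int|\Pi\psi_k-\psi_k|\,d\mu\le\frac{2n}{M}\osc\psi_k\le\frac{2n^2e^{6\sqrt n}}{M}.
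\end{equation}

Let $\chi_0,\dots,\chi_p$ be the hat functions of the grid, and put $\tr_\Pi A=\sum_i(A\chi_i)(x_i)$. This is the trace of $\Pi A$ on the span of the $\chi_i$. We have $\tr_\Pi K^n\ge0$ and $\tr_\Pi(\psi\otimes\nu)=\nu\Pi\psi$.

The operator $\Pi S^n$ fixes constants. On the $p$-dimensional quotient by the constants, normed by $\Lip$, it has norm at most $\alpha^n$. Hence $\tr_\Pi S^n\le1+M\alpha^n$. Telescoping as in \eqref{e:tele}, and then using \eqref{e:interp}, we find
\[
0\le\tr_\Pi K^n=\tr_\Pi S^n+\sum_{k<n}\sigma K^{n-1-k}\Pi\psi_k
\le\Lambda_n+M\alpha^n+\frac{2n^3e^{6\sqrt n}}{M}.
\]
Thus $\Lambda_n\ge-4n^3e^{6\sqrt n}\alpha^{n/2}$. Lemma~\ref{l:exp} gives the claim, with
\[
c_\alpha=\exp\Bigl(-4\sum_{n\ge1}n^2e^{6\sqrt n}\alpha^{n/2}\Bigr).\qedhere
\]
\end{proof}

\subsection{Size of the exceptional set}

Continuous extension determines the index only if the nonexceptional states are dense. For pathwise contractive projects they always are.

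\begin{theorem}[Dimension of the exceptional set]\label{t:dim}
For a pathwise contractive project, $\inf_{0<\beta<1}g_\beta(z)>0$ for all $z$ outside a set of Hausdorff dimension zero.
\end{theorem}

\begin{proof}
Put $b_n(z)=\sigma_zS_z^na_z$. By Lemma~\ref{l:res} and Theorem~\ref{t:remove}(b), $1/g_\beta(z)=1-\sum_n\beta^{n+1}b_n(z)$ in the unit disc. It suffices to show that the Borel set $B=\{z:\sum_n|b_n(z)|=\infty\}$ has dimension zero.

If it does not, Frostman's lemma provides $\varepsilon>0$ and a nonzero measure $\nu$, carried by $B$, such that $\nu(I)\le|I|^\varepsilon$ for all intervals $I$. Fix $k$ with $3^{1/k}\alpha^\varepsilon<1$.

For a binary word $w$ of length $n$, let $\phi_w=\phi_{w_n}(\cdot,\xi_n)\circ\dots\circ\phi_{w_1}(\cdot,\xi_1)$. Its range $I_w$ is an interval of length at most $d\alpha^n$. Call a state \emph{generic} if it is not an atom of the law of the fixed point of $\phi_w$, for any nonempty $w$. All but countably many states are generic, and $\nu$ has no atoms. We obtain a contradiction by showing that every generic state $z_0$ has a neighborhood $J$ with $\nu(B\cap J)=0$.

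\emph{Counting words.} Call a block of $k$ consecutive noise variables \emph{bad} if some nonempty composition of maps, driven by consecutive variables of the block, moves $z_0$ by at most $4\delta$. Since $z_0$ is generic, we can choose $\delta>0$ so that a block is bad with probability at most $2^{-k}$. Let $J=[z_0-\delta,z_0+\delta]$.

Declare the empty word feasible, with range $\X$. If $w$ is feasible, declare $w0$ feasible when $\min I_w\le z_0+\delta$, and $w1$ feasible when $\max I_w\ge z_0-\delta$. Both are feasible only if $I_w$ meets $J$, in which case we say that $w$ \emph{branches}. Let $W_n$ be the number of feasible words of length $n$.

Suppose that $d\alpha^n\le\delta$. Let $w$ and a proper extension $w'$ both branch, with lengths in $[n,n+k)$. Then $I_w$ and $I_{w'}$ lie within $2\delta$ of $z_0$. The contraction carrying $I_w$ onto $I_{w'}$ therefore moves $z_0$ by at most $4\delta$, so the block $(\xi_{n+1},\dots,\xi_{n+k})$ is bad. It follows that $W_{n+k}\le2W_n$ unless this block is bad, and $W_{n+k}\le2^kW_n$ always. The block is independent of $W_n$, so $\E W_{n+k}\le3\E W_n$. Hence $\E W_n=O(3^{n/k})$.

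\emph{Bounding $b_n$.} Let $z\in J\cap\X$. Starting from $p_\emptyset=\phi_1(z,\xi_0)$, define
\[
p_{w0}=\phi_0(p_w\wedge z,\xi_{|w|+1}),\qquad p_{w1}=\phi_1(p_w\vee z,\xi_{|w|+1}).
\]
Define $q_w$ in the same way from $q_\emptyset=\phi_0(z,\xi_0)$. By \eqref{e:S},
\[
b_n(z)=\E\sum_{|w|=n}\bigl(a_z(p_w)-a_z(q_w)\bigr).
\]
If two points remain distinct after truncation at $z$, then the truncated points lie between the original ones. By induction, $p_w\ne q_w$ implies that $w$ is feasible and that $p_w,q_w\in I_w$. A nonzero summand thus requires a feasible $w$ with $z\in I_w$. Consequently
\[
\int_J|b_n|\,d\nu\le(d\alpha^n)^\varepsilon\,\E W_n .
\]
The right side is summable by the choice of $k$, so $\nu(B\cap J)=0$.
\end{proof}

\section{Vanishing-discount transfer without limit hypotheses}\label{s:transfer}

\subsection{Price problems}

We return to arbitrary contractive projects. For $\beta\in(0,1]$ and a price $\lambda\in\mathbb R$, a \emph{solution} is a continuous function $h$ such that
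\begin{equation}\label{e:opt}
h\doteq\max_{a\in\{0,1\}}\bigl\{r(\cdot,a)-\lambda a+\beta K^ah\bigr\}.
\end{equation}
Its \emph{advantage function} is $v(x)=\Delta r(x)-\lambda+\beta\sigma_xh$.

For $\beta<1$, the solutions are the discounted value function plus constants. For $\beta=1$, \eqref{e:opt} is the average-reward optimality equation. In both cases $h$ is bounded, so a stationary policy that selects maximizers is optimal among all policies \cite[Chs.~4--5]{hl}.

We call $z\in\mathbb R$ an \emph{optimal threshold} at price $\lambda$ if some solution has $v(x)\le0$ for $x\le z$ and $v(x)\ge0$ for $x\ge z$. As in \cite{nm26}, the project is \emph{thresholdable} at $\beta$ if every price has an optimal threshold.

\begin{lemma}[One price for each threshold]\label{l:price}
Let $\beta\in(0,1]$. A state $z$ is an optimal threshold at price $\lambda$ if and only if $\lambda=m_\beta(z)$ and
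\begin{equation}\label{e:T}
(x-z)\,D_\beta(x,z)\ge0\qquad\text{for all }x\in\X .
\end{equation}
The corresponding advantage function is then $D_\beta(\cdot,z)$.
\end{lemma}

\begin{proof}
We first show that every solution $h$ is Lipschitz. Let $\mathcal T$ be the operator on the right of \eqref{e:opt}, shifted by a constant so that $\mathcal Th=h$. It is nonexpansive in the supremum norm, and $\Lip(\mathcal Th')\le L+\alpha\Lip h'$. If $h'$ is Lipschitz and within $\varepsilon$ of $h$, then so is every $\mathcal T^nh'$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\Lip h\le L/(1-\alpha)$.

Next, take any continuous $h$ whose advantage function is nonpositive on $[\ell,z]$ and nonnegative on $[z,u]$. Then $v(z)=0$, and so the right side of \eqref{e:opt} equals $s_z+\beta S_zh$.

If such an $h$ is a solution, then $h\doteq H_z$, by uniqueness in \eqref{e:H}. Hence $v=D_\beta(\cdot,z)+m_\beta(z)-\lambda$. Evaluating at $z$ gives $\lambda=m_\beta(z)$, and \eqref{e:T} follows. Conversely, if $\lambda=m_\beta(z)$ and \eqref{e:T} holds, then the advantage function of $H_z$ has these signs, and $H_z$ solves \eqref{e:opt} by \eqref{e:H}.
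\end{proof}

\subsection{Transfer theorem}

\begin{theorem}[Transfer]\label{t:transfer}
Suppose either that $\beta<1$ and the project is thresholdable at $\beta$, or that $\beta=1$ and the project is thresholdable along a sequence of discount factors increasing to $1$. Then the following hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The index $m_\beta$ is nondecreasing. Every state $z$ is an optimal threshold at exactly one price, namely $m_\beta(z)$.
\item The project is thresholdable at $\beta$. For every $\lambda$, it is optimal to activate exactly when $m_\beta(x)>\lambda$. It is also optimal to activate exactly when $m_\beta(x)\ge\lambda$.
\item Suppose in addition that, at each price, the solution is unique up to constants and the set $\{v=0\}$ is an interval or is empty. Then
\begin{equation}\label{e:sign}
\operatorname{sgn}v(x)=\operatorname{sgn}\bigl(m_\beta(x)-\lambda\bigr)\qquad\text{for all }x\text{ and }\lambda .
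\end{equation}
That is, the project is threshold-indexable in the sense of \cite{nm26}, with Whittle index $m_\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) First let $\beta<1$. The advantage function $v_\lambda$ is unique and depends continuously on $\lambda$. By the Lipschitz bound on solutions, $v_\lambda+\lambda$ is bounded uniformly in $\lambda$. For $z\in\X$, the sets
\[
\{\lambda:v_\lambda\ge0\text{ on }[z,u]\}\qquad\text{and}\qquad\{\lambda:v_\lambda\le0\text{ on }[\ell,z]\}
\]
are therefore closed and nonempty. By thresholdability they cover $\mathbb R$, so they intersect. Thus $z$ is an optimal threshold at some price. By Lemma~\ref{l:price}, that price is $m_\beta(z)$, and \eqref{e:T} holds.

If two states are optimal thresholds for the same $v_\lambda$, so is every state between them. Hence the level sets of $m_\beta$ are intervals. Since $m_\beta$ is continuous, it is monotone. The always-active policy is optimal at price $m_\beta(\ell)$, and the always-passive policy at price $m_\beta(u)$. Adding the two optimality inequalities gives $m_\beta(\ell)\le m_\beta(u)$, so $m_\beta$ is nondecreasing.

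Now let $\beta=1$. Both $m_\beta(z)$ and $D_\beta(x,z)$ are continuous in $\beta$ at $1$. Monotonicity and \eqref{e:T} pass to the limit, and Lemma~\ref{l:price} applies again.

(b) For $\lambda\in[m_\beta(\ell),m_\beta(u)]$, apply (a) to the largest and the smallest $z$ with $m_\beta(z)=\lambda$. For $\lambda<m_\beta(\ell)$, the function $H_\ell$ has advantage $D_\beta(\cdot,\ell)+m_\beta(\ell)-\lambda>0$. It solves \eqref{e:opt}, because $H_\ell\doteq r(\cdot,1)+\beta K^1H_\ell$. For $\lambda>m_\beta(u)$, the function $H_u$ is likewise a solution, with negative advantage.

(c) Prices outside the range of $m_\beta$ were just treated. Let $\lambda=m_\beta(z)$, so that $v=D_\beta(\cdot,z)$. If $m_\beta(x)=\lambda$, then $v(x)=0$ by (a) and uniqueness. Conversely, if $v(x)=0$, then $v$ vanishes between $x$ and $z$. This makes $x$ an optimal threshold, so $m_\beta(x)=\lambda$. At all other states, \eqref{e:sign} follows from \eqref{e:T} and the monotonicity of $m_\beta$.
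\end{proof}

\begin{remark}
Parts (a) and (b) do not require the gains or biases of threshold policies to converge. They also require neither positivity of the limiting marginal work nor any passage to the limit in a Stieltjes integral. Solutions of the average optimality equation are constructed in the proof. Part (c) concerns ties between the two actions, and it does need an additional hypothesis; see Section~\ref{s:sharp}.
\end{remark}

\section{Application examples}\label{s:examples}

\subsection{Three benchmark models}\label{s:bench}

We first revisit the three models of \cite[\S5]{nm26}.

\paragraph{Web crawling.} In the model of \cite{ab}, with unit crawling cost, $\phi_0(x)=\ell+\alpha x$, $\phi_1(x)=\ell$ and $r(x,a)=ax$. For $\phi_0^{t-1}(\ell)\le z<\phi_0^t(\ell)$ there is one periodic orbit, of period $t+1$. Corollary~\ref{c:det} gives $g_\beta(z)\to1/(t+1)$. The series \eqref{e:m} terminates, and yields the known index
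\[
m_1(z)=\phi_0^t(\ell)-(t+1)\bigl(\phi_0(z)-z\bigr).
\]
Its slopes $(t+1)(1-\alpha)$ are unbounded. The H\"older orders in Theorem~\ref{t:holder} therefore cannot include one when $\beta=1$.

\paragraph{Noisy channel.} In the model of \cite{lz}, $K^0h(x)=h(q+\rho x)$ and $K^1h(x)=xh(q+\rho)+(1-x)h(q)$, with $0<\rho<1$. The project is monotone and contractive, with $\alpha=\rho$. It is thresholdable for every $\beta<1$ \cite{lz}. Theorems~\ref{t:remove}, \ref{t:holder}, \ref{t:monotone} and \ref{t:transfer}(a,b) apply without any computation of threshold metrics.

\paragraph{Kalman filter.} Here $r(x,a)=-x$ on $[0,\infty)$ and, for some $\theta>0$,
\[
\phi_0(x)=x+1,\qquad\phi_1(x)=\frac{x+1}{\theta(x+1)+1}.
\]
Fix $Z\ge1/\theta$, restrict the state to $[0,Z+1]$, and replace $\phi_0(x)$ by $(x\wedge Z)+1$. This does not change $f_\beta(z)$ or $g_\beta(z)$ for $z\le Z$. In the coordinate $\log(1+x)$, the two maps have Lipschitz constants at most $(1+Z)/(2+Z)$ and $1/(1+\theta)$.

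Thus $m_\beta\to m_1$ at rate $O(1-\beta)$, uniformly on compact sets, and $m_1$ is locally H\"older of every order below one. It is nondecreasing because each $m_\beta$ is \cite{ds}. Since $S_z$ preserves nonincreasing functions and $\phi_1<\phi_0$, all terms of \eqref{e:m} are nonnegative. The first term gives $m_1(z)\ge z+1-1/\theta$. These facts include the continuous extension proposed in \cite[Conjecture~5.13]{nm26}. Corollary~\ref{c:det} accounts for the three cases of \cite[Lemma~5.9]{nm26}.

\subsection{Exceptional states of fractional order}

In a deterministic project, the marginal work at an exceptional state vanishes to order exactly one. Noise produces all the smaller orders that Theorem~\ref{t:cycle} allows.

\begin{proposition}\label{p:frac}
For every $\gamma\in(0,1)$ there is a pathwise contractive project on $[0,1]$, with $\alpha=1/2$, such that $g_\beta(0)=(1-\beta)^\gamma$.
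\end{proposition}

\begin{proof}
Split the sequence $3^{-1},3^{-2},\dots$ into consecutive blocks of lengths $1,2,3,\dots$. Let $\phi_1$ send each point to the next point of its block. Let it send the last point of each block, and also $0$ and $1$, to $0$. Linear interpolation gives a $\frac12$-Lipschitz map.

Let $\tau$ be a positive integer random variable with $\E\beta^\tau=1-(1-\beta)^{1-\gamma}$. The passive action resets the state to the first point of the block of length $\tau-1$, or to $0$ if $\tau=1$.

Under the $0$-policy started at $0$, the passive periods form a renewal process with increments distributed as $\tau$. Their expected discounted number is $P=1/(1-\E\beta^\tau)$. An initial activation leaves the state at $0$ and delays this process by one period. Hence $g_\beta(0)=P-\beta P=(1-\beta)^\gamma$.
\end{proof}

In this example the marginal work has a branch point at $\beta=1$. The index is nevertheless holomorphic there, for every Lipschitz reward.

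\subsection{Sharpness of the hypotheses}\label{s:sharp}

\paragraph{Contraction.} On $[-1,1]$, take $r(x,a)=-x$ and
\[
\phi_0(x)=\alpha(x\wedge0)+1,\qquad\phi_1(x)=\alpha(x\vee0)-1,\qquad0<\alpha\le2 .
\]
At $z=0$, the spliced operator maps the function $x$ to $\alpha x+1$. Lemma~\ref{l:res} and analytic continuation give
\[
(1-\alpha\beta)f_\beta(0)=2\beta\,g_\beta(0),\qquad|\beta|<1 .
\]
For $\alpha<1$, the radius $1/\alpha$ in Theorem~\ref{t:remove} is attained. For $\alpha=1$, the two trajectories merge after two steps, so $g_\beta(0)=1-\beta$. The state $0$ is then exceptional, and its index $2\beta/(1-\beta)$ diverges. For $\alpha>1$, the marginal work already vanishes at the discount factor $1/\alpha$.

\paragraph{Ties.} On $[0,1]$, take $\phi_a(x)=\alpha x+(1-\alpha)a$ and $r(x,a)=ax$, with $\alpha<1$. Then $s_z(x)=(x-z)^+$ and $S_zs_z=\alpha s_z$. Hence
\[
H_z=\frac{s_z}{1-\alpha\beta},\qquad m_\beta(z)=z+\frac{\beta(1-\alpha)(1-z)}{1-\alpha\beta}.
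\]
Since $s_z$ is convex, $D_\beta(\cdot,z)$ is strictly increasing. The project is therefore threshold-indexable for every $\beta<1$.

At $\beta=1$ we have $m_1\equiv1$, so \eqref{e:sign} at $\lambda=1$ would require a solution with $v\equiv0$. Lemma~\ref{l:price} would then give $D_1(\cdot,z)\equiv0$, which is false. Thus discounted threshold-indexability and contraction yield parts (a) and (b) of Theorem~\ref{t:transfer}, but not \eqref{e:sign}.

\section{Conclusions}

In a contractive project, the $0/0$ ratio at an exceptional state comes from a common factor that depends only on the dynamics. Dividing it out leaves a geometrically convergent series for the index, valid under both the discounted and the average criterion. For random contractions, that factor counts cycles of the threshold policy, which identifies the exceptional states and gives the sharp bound $g_\beta(z)\ge1-\beta$.

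Two questions remain open. For contractive projects that are neither monotone nor pathwise contractive, we have only the lower bound \eqref{e:lower}, and we do not know whether the marginal work can vanish faster than $1-\beta$. We also do not know whether Theorem~\ref{t:dim} holds under Assumption~\ref{a:c} alone.

\end{document}
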